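# Trading Fault-Free Memory for Masking Time in Lockstep Executions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castro, D'Argenio, Demasi and Putruele measure masking fault-tolerance by a game in which a Verifier, who sees both a nominal model and a faulty implementation, couples their random choices. We ask what it takes to attain the value of this game when the two models run as separate programs on a common random seed. The nominal program has unlimited memory but does not see the faults. The implementation has an extra fault-free register with $M$ values. We consider almost-sure failing games in which every round is a milestone, each state has at most one transition per non-fault action, and the adversary sees past seeds.

If the nominal model has $n$ states, then $M=n$ attains the value. For $n\ge5$ and $M=n-3$, the expected time to failure can be $O(n)$ while the value is arbitrarily large. For models with a reset action, the $\lceil n/M\rceil$-th root of the value is always attainable up to an absolute constant factor, and no root of order below $\lceil n/(M+11)\rceil$ can be guaranteed.

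## 1 Introduction

A common way to evaluate a fault-tolerant system is to run it next to a fault-free reference and wait until the two visibly disagree. If the system is randomized, both runs are given the same random seed. Otherwise they would soon disagree even without faults.

Castro et al. [4], extending their non-probabilistic measure [5], formalize the time to disagreement by a stochastic game. A Refuter chooses actions and faults, and a Verifier answers with couplings of the two successor distributions. The Verifier chooses each coupling with both current states in view. A seed cannot do this, since each program has to turn it into a successor using only what that program knows.

Faults are what makes this difference matter. Without them, the reference can simulate the implementation and play the Verifier itself. But the nominal model idles during a fault, so the reference does not learn that one has happened. The implementation can take over the Verifier's role if it carries a copy of the nominal state that no fault can touch. This is an uncomfortable remedy, because such a copy is already a fault-free implementation. We therefore ask:

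> How much fault-free memory does an implementation need in order to exhibit its masking value?

We answer this when every round counts as a milestone and each state has at most one transition per non-fault action. As in [4], the game is assumed almost-sure failing under fairness. Let $\mathrm{val}$ be its value and $n$ the number of nominal states. Let $\mathrm{lock}_M$ be the best expected time to failure achievable with a common seed and an $M$-valued fault-free register, against a Refuter who sees past seeds.

In general, nearly the whole copy is needed. We show that $\mathrm{lock}_n=\mathrm{val}$, whereas for $n\geq 5$ one can have $\mathrm{lock}_{n-3}\le 32n$ with $\mathrm{val}$ arbitrarily large.

For models with a reset action, the worst-case guarantee instead degrades in steps. Our main result is that
$$\mathrm{lock}_M\ \ge\ \tfrac1{400}\,\mathrm{val}^{1/\lceil n/M\rceil},$$
whatever the size of the implementation. Moreover, $\lceil n/M\rceil$ cannot be replaced by any number below $\lceil n/(M+11)\rceil$, even if the constant may depend on $n$ and $M$. Thus, for every integer $k\geq1$, the least register size that guarantees the $k$-th root of the value lies between $\lceil n/k\rceil-11$ and $\lceil n/k\rceil$.

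For the positive bound, the implementation tracks a rounded nominal state. It recovers the coarse part from its own faulty state and keeps only the fine part in the register. For the negative bound, the Refuter steers a faulty and a fault-free run of the implementation until neither can tell the other's state. He then uses a Bell inequality to drive them apart.

Section 3 defines lockstep executions and treats general models. Section 4 proves the trade-off, and Section 5 discusses earlier work.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$, and $\Delta_s$ for the Dirac distribution at $s$. A *coupling* of $\mu$ and $\nu$ is a joint distribution with these marginals.

A *probabilistic transition system* (PTS) has finitely many states, an initial state, and finitely many transitions $s\xrightarrow{a}\mu$, where $\mu$ is a distribution on states. Every state has a transition. The *nominal model* $A$ has state set $S$, with $n=|S|$, and initial state $s_0$. Its actions are called *normal*. The *implementation* $A'$ has state set $S'$ and initial state $s_0'$, and uses *faults* in addition to normal actions. Throughout, **each state has at most one transition per normal action**. Faults are unrestricted.

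The *masking game* [4] is played on positions $(s,y)\in S\times S'$, starting at $(s_0,s_0')$. In each round the Refuter picks a *move*, that is, a transition of $s$ or of $y$.

- A normal action enabled on both sides determines two distributions $(\mu,\nu)$.
- A fault $y\xrightarrow{F}\nu$ determines $(\Delta_s,\nu)$.
- A normal action enabled on one side only is *unmatched*, and the play *fails*.

In the first two cases the Verifier picks a coupling of the two distributions, and the next position is drawn from it.

Let $T$ be the number of the round in which the play fails, with $T=\infty$ if there is none. **Every action has milestone 1**, so the payoff is $T$. The Verifier maximizes $\mathbb E[T]$ and the Refuter minimizes it.

A Refuter strategy is *fair* if, almost surely, every move at a position visited infinitely often is played there infinitely often. The game is *almost-sure failing under fairness* if $T<\infty$ almost surely for every Verifier strategy and every fair Refuter strategy. A *pair* always means two models $(A,A')$ as above whose game has this property.

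By [4, Theorems 3 and 4], such a game is determined. Its value $v(p)$ is finite at every reachable position $p$ and satisfies
$$v(p)=1+\min_{\text{moves at }p}\ \max_{w}\ \sum_{p'}w(p')\,v(p'). \tag{1}$$
Here $w$ ranges over the couplings for the move, and the maximum is $0$ for an unmatched move. Put
$$\mathrm{val}=v(s_0,s_0'),\qquad h=\max_{p\text{ reachable}}v(p)-\mathrm{val}.$$
A pair is *resettable* if some normal action takes every state of each model to its initial state. In that case $h\le1$ by (1).

We use two elementary facts.

- **(F1)** If one of the two distributions of a move is Dirac, its coupling is unique. Hence, almost surely, if this move is played infinitely often at a position, each of its successors occurs infinitely often.
- **(F2)** If $a,b>0$ and $\Pr(T>t)\ge a-bt$ for all integers $t\ge0$, then $\mathbb E[T]=\sum_{t\geq 0}\Pr(T>t)\ge a^2/(2b)$.

## 3 Masking in Lockstep

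*The model.* We replace the Verifier by two programs that share a seed.

**Definition 1.** An *$M$-realization* of a pair consists of the following.

1. Independent, identically distributed *seeds*, one for each normal round.
2. A *reference*, which gives the nominal state as a function of all normal actions and seeds so far.
3. A *program* with *configurations* $(y,r)\in S'\times[M]$, starting from $s_0'$ and a fixed register value.
   - On a normal action, the next configuration is a function of the current configuration, the action and the new seed.
   - On a fault $y\xrightarrow{F}\nu$, the next state is drawn from $\nu$ with independent randomness. The next register value is a function of the configuration, the transition and the new state.

All functions are measurable. For every history of the reference, every configuration of the program and every enabled normal action, a fresh seed must produce the successor distribution prescribed by the respective PTS.

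The Refuter knows the realization, sees the positions and the past seeds, and may randomize privately. The *lockstep value* is
$$\mathrm{lock}_M=\sup_{M\text{-realizations}}\ \inf_{\text{Refuter strategies}}\ \mathbb E[T].$$

Fairness need not be imposed here, because a strategy with $\mathbb E[T]<\infty$ ends the play almost surely. Our negative results allow the program to notice faults, as in the definition. The programs in our positive results do not use this ability.

The basic obstacle is the inequality of Clauser, Horne, Shimony and Holt [8].

**Example 1.** For $q,q'\in[4]$, let $\chi(q,q')=1$ if $\{q,q'\}=\{2,4\}$, and $\chi(q,q')=0$ otherwise. Suppose one side holds $q\in\{1,2\}$, the other holds $q'\in\{3,4\}$, and each draws a fair bit. A Verifier can always make the sum of the bits equal to $\chi(q,q')$ modulo 2.

Suppose instead that a seed determines four bits $b_1,\dots,b_4$, one for each value held. The four equations $b_q\oplus b_{q'}=\chi(q,q')$ add up to $0=1$. So one of them is violated with probability at least $1/4$.

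*A full copy suffices.* The obstacle disappears when either side can track the other.

**Theorem 1.** *For every pair, $\mathrm{lock}_M\le\mathrm{val}$. Equality holds if $M\ge n$, and also if $A'$ has no faults.*

*Proof.* Set $v=0$ after failure. In any realization, the law of the next position given the past and a matched move is a coupling for that move. If the Refuter always plays a minimizer in (1), then $v$ decreases by at least $1$ in expectation in each round. Hence $\mathbb E[T]\le\mathrm{val}$.

Let $M\ge n$, and let a seed consist of two independent uniform variables. The reference draws its successor $t$ from the first. The program keeps the nominal state in its register, so it can recompute $t$. It uses the second variable to draw its own successor from $w$ conditioned on $t$, where $w$ is a maximizer in (1). Against any Refuter, $v$ now decreases by at most $1$ in expectation in each round. Thus, for every $\ell$,
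$$\mathrm{val}\le\mathbb E[\min(T,\ell)]+(\mathrm{val}+h)\Pr(T>\ell).$$
If $\mathbb E[T]$ is finite, letting $\ell\to\infty$ gives $\mathbb E[T]\ge\mathrm{val}$.

Without faults the reference can track the state of the implementation. The same construction then works with the roles exchanged. ∎

*Slightly less can be useless.*

**Theorem 2.** *For every $n\ge5$ and every $K>0$ there is a pair with $n$ nominal states and $4n-6$ implementation states such that $\mathrm{val}\ge K$ and $\mathrm{lock}_{n-3}\le32n$.*

*Proof.* Let $m=n-2$, and let $\delta_{ij}$ be the Kronecker symbol. The nominal states are $0,\dots,m$ and $\bot$. State $\bot$ enables only $\mathsf{ack}$, which leads to $0$.

The implementation contains a copy of the nominal model. It also has *damaged* states $D_{j,b}$, for $j\in[m]$ and $b\in\{0,1,*\}$, and it starts at $D_{1,*}$. For $i,j\in[m]$, the other normal actions are as follows.

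| Action | From $s\in\{0,\dots,m\}$ | From a damaged state |
|---|---|---|
| $\mathsf{ask}_i$ | to $i$ | to $D_{1,*}$ |
| $\mathsf{toss}$ | $\frac12\Delta_s+\frac12\Delta_0$ | the second index is replaced by a fair bit |
| $\mathsf{cash}_{i,j}$ | $\frac12\Delta_0+\frac12\Delta_\bot$ if $s=i$; otherwise to $0$ | from $D_{j,\delta_{ij}}$ to $D_{1,*}$; from the others to $0$ |

There are two kinds of faults. Fault $\mathsf{drift}_j$ takes every damaged state to $D_{j,*}$. Fault $\mathsf{wear}$ takes every state other than $\bot$ to $\bot$ with probability $\eta>0$, and otherwise leaves it unchanged.

**The game is almost-sure failing under fairness.** In a fair play that never fails, positions with exactly one $\bot$ occur finitely often, since they have an unmatched move. Position $(\bot,\bot)$ is followed by $(0,0)$. So some position without $\bot$ recurs, and $\mathsf{wear}$ is played there infinitely often. By (F1), such plays have probability zero.

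**The value is large.** Call the positions $(i,D_{j,\delta_{ij}})$ *critical*. Only $\mathsf{toss}$ can create one. The Verifier prevents this by coupling "stay at $i$" with the bit $1-\delta_{ij}$.

Consequently, while the implementation is damaged, the nominal model can reach $\bot$ only in a round that sends the implementation to $0$. There is at most one such round, and it ends at $(0,0)$ with probability at least $1/2$. From then on the Verifier keeps the two states equal until $\mathsf{wear}$ takes effect. Hence $\Pr(T>t)\ge\frac12-\eta t$. By (F2), $\mathrm{val}\ge1/(8\eta)$, which exceeds $K$ for small $\eta$.

**The lockstep value is small.** Fix an $M$-realization with $M<m$. For each register value $r$, define a function $B_r$ from seeds to $\{0,1\}^m$. Its $j$-th coordinate is the bit produced from $(D_{1,*},r)$ by $\mathsf{drift}_j$ followed by $\mathsf{toss}$. Each coordinate is a fair bit.

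Let $z_i=(1-\delta_{ij})_{j\in[m]}$. As $m\ge3$, any two of these vectors have a $1$ in a common coordinate. So, for each $r$, at most one $i$ has $\Pr(B_r=z_i)>1/4$. Since $M<m$, some $i$ satisfies $\Pr(B_r=z_i)\le1/4$ for all $r$.

The Refuter repeats the following attempt. He plays $\mathsf{ask}_i$, then $\mathsf{drift}_j$ for a uniformly random $j$, then $\mathsf{toss}$. If the position is critical, he plays $\mathsf{cash}_{i,j}$. The implementation stays damaged throughout.

Condition on the history up to and including $\mathsf{ask}_i$, and let $r$ be the register value at that time. The reference stays at $i$ on a set of seeds of probability $1/2$, and this set does not depend on $j$. With probability at least $1/4$ it stays and $B_r\ne z_i$. Given this, $j$ is a coordinate where the two vectors differ with probability at least $1/m$, and then the position is critical.

Each attempt therefore sends the reference to $\bot$ with probability at least $1/(8m)$, and takes at most four rounds. One further move is then unmatched, so $\mathbb E[T]\le32m+1\le32n$. ∎

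## 4 Quantifying the Trade-off

The large value in Theorem 2 comes from a permanent repair, which lockstep executions never reach. Accordingly $h$ is large there. We now show that when $h$ is bounded, a smaller register still gives a root of the value.

*A guarantee for every register size.* We use a discounted bisimilarity distance in the style of [3, 9]. Fix $\varepsilon\in(0,1)$. For $s\in S$ and $z\in S\uplus S'$, let $d_0(s,z)=0$. Let $d_{\ell+1}(s,z)=1$ if $s$ and $z$ enable different normal actions, and otherwise let
$$d_{\ell+1}(s,z)=(1-\varepsilon)\max_{\text{moves at }(s,z)}\ \min_w\ \sum_p w(p)\,d_\ell(p).$$
For $z\in S$, the moves are those of the game between $A$ and itself. The sequence increases to a fixed point $d$ with values in $[0,1]$.

**Lemma 1.** *(a) The function $d$ is a pseudometric on $S$. For $s,t\in S$ and $y\in S'$,*
$$d(s,y)\le d(s,t)+d(t,y),\qquad d(s,t)\le d(s,y)+d(t,y).$$
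*(b) $d(s_0,s_0')\le (h+1)/(\varepsilon\,\mathrm{val})$.*

*Proof.* (a) Symmetry on $S$ and $d(s,s)=0$ are immediate. We prove the three triangle inequalities for $d_\ell$ by induction. If the three states do not all enable the same normal actions, the right-hand side is at least $1$. Otherwise, for each normal action, we glue the two optimal couplings along the distribution of the middle state and apply the induction hypothesis.

Faults contribute to the left-hand side only for $d_{\ell+1}(s,y)$. For a fault with random successor $Y$,
$$(1-\varepsilon)\,\mathbb E\,d_\ell(s,Y)\le d_\ell(s,t)+(1-\varepsilon)\,\mathbb E\,d_\ell(t,Y)\le d_{\ell+1}(s,t)+d_{\ell+1}(t,y).$$

(b) Let $V=\mathrm{val}+h$. On reachable positions put
$$D(p)=1-\frac{v(p)}V+\frac1{\varepsilon V},$$
so that $\varepsilon D(p)\ge1/V$. If $p$ has an unmatched move, then $v(p)=1$ and $D(p)\ge1$. Otherwise, for every move, a maximizer $w$ in (1) gives
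$$(1-\varepsilon)\sum_{p'} w(p')D(p')\le(1-\varepsilon)\bigl(D(p)+1/V\bigr)\le D(p).$$
By induction $d_\ell\le D$ for all $\ell$. Finally, $D(s_0,s_0')=h/V+1/(\varepsilon V)\le(h+1)/(\varepsilon\,\mathrm{val})$. ∎

**Theorem 3.** *For every pair and every $M\ge1$, with $k=\lceil n/M\rceil$,*
$$\mathrm{lock}_M\ \ge\ \frac1{200}\left(\frac{\mathrm{val}}{h+1}\right)^{1/k}.$$
*In particular, $\mathrm{lock}_M\ge\mathrm{val}^{1/k}/400$ for resettable pairs.*

*Proof.* Put $\lambda=(h+1)/\mathrm{val}$ and $\varepsilon=(8\lambda)^{1/k}$. If $\varepsilon>1/2$, then $\lambda^{-1/k}<16$ and the claim follows from $T\ge1$. So assume $\varepsilon\le1/2$, and take $d$ for this $\varepsilon$. Lemma 1(b) gives $d(s_0,s_0')\le\varepsilon^{k-1}/8$.

**Choosing a scale.** Order $S$ by farthest-point traversal [12]. That is, $p_1=s_0$, and $p_j$ is a remaining state whose distance $\rho_j$ from $\{p_1,\dots,p_{j-1}\}$ is largest. Set $\rho_1=1$, and $\rho_j=0$ for $j>n$. The sequence $(\rho_j)$ is non-increasing. The first $j$ states have mutual distances at least $\rho_j$, and every state is within $\rho_{j+1}$ of one of them.

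Let $i$ be the first of the indices $1,\,1+M,\,\dots,\,1+(k-1)M$ with $\rho_{i+M}\le\varepsilon\rho_i$. It exists because $\rho_{1+kM}=0$. By minimality, $\Theta:=\rho_i\ge\varepsilon^{k-1}$.

Call $p_1,\dots,p_i$ *coarse*, and call the states $p_j$ with $i<j<i+M$ *fine*. Each $t\in S$ can be *rounded* to a fixed coarse or fine state $\bar t$ with $d(t,\bar t)\le\varepsilon\Theta$.

**The realization.** Both sides follow a *shadow* state $u$, which is always coarse or fine and starts at $s_0$. A seed consists of three independent uniform variables. On a normal action at $(s,y)$:

1. The first variable draws a successor $t$ of $u$.
2. The reference uses the second to draw its successor conditionally on $t$, from a coupling that is optimal for this action in the equation for $d(s,u)$.
3. The program does the same with the third variable and $d(u,y)$.
4. The shadow becomes $\bar t$.

Faults change neither the shadow nor the register.

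The reference can store $u$. The program uses $M-1$ register values to name the fine states, and the last value to mean "coarse". It decodes this last value as the coarse state $p$ with $d(p,y)<\Theta/2$. By Lemma 1(a) there is at most one such state.

If decoding fails, or the action is not enabled at the shadow a side believes in, that side simply samples from its own transition. In every case the successor has the prescribed law, so this is an $M$-realization.

**Analysis.** Let $Z=d(s,u)+d(u,y)$, and let $\tau$ be the number of rounds after which $Z\ge\Theta/2$ first holds. Until then the program decodes $u$ correctly, and $s,u,y$ enable the same normal actions. So the play does not fail in the first $\tau$ rounds.

While $Z<\Theta/2$, a normal round satisfies
$$\mathbb E[Z_{\mathrm{next}}\mid\text{past}]\le\frac Z{1-\varepsilon}+2\varepsilon\Theta\le Z+3\varepsilon\Theta.$$
The term $2\varepsilon\Theta$ pays for rounding, by Lemma 1(a). A fault satisfies the same bound, and needs no rounding.

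Initially $Z\le\Theta/8$. Markov's inequality for the stopped process gives $\Pr(\tau\le\ell)\le\frac14+6\varepsilon\ell$ against every Refuter. By (F2),
$$\mathbb E[T]\ge\frac3{64\varepsilon}\ge\frac3{512}\lambda^{-1/k}\ge\frac1{200}\lambda^{-1/k}.\qquad∎$$

*A matching family.* Fix $M,k\ge1$ and $\varepsilon\in(0,1)$, and let $m=M+3$. For each *level* $j\in[k]$, the nominal model has

- $m$ *tokens* $X_j=\{x_{j,1},\dots,x_{j,m}\}$, and
- eight *outcomes* $o_{j,q,b}$, with $q\in[4]$ and $b\in\{0,1\}$.

There is one more state $\bot=x_{k+1,1}$, of level $k+1$. This makes $k(M+11)+1$ states. The initial state is $x_{1,1}$.

A *conflict* of level $j$ is a pair $(o_{j,q,b},\,o_{j,q',b'})$ with $q\in\{1,2\}$, $q'\in\{3,4\}$ and $b\oplus b'\ne\chi(q,q')$.

Action $\mathsf{reset}$ takes every state to $x_{1,1}$. In addition, for each $j\in[k]$, every state other than $\bot$ enables the following actions.

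- $\mathsf{map}_f$, for each $f:S\setminus\{\bot\}\to X_j$ that is constant on the states of level below $j$. It takes $s$ to $f(s)$.
- $\mathsf{toss}_j$. It takes $s$ to $o_{j,q(s),b}$ for a fair bit $b$. Here $q(x_{j,i})=i$ for $i\le4$, and $q(s)=1$ for all other states.
- $\mathsf{cash}_{u,u'}$, for each conflict $(u,u')$ of level $j$. It acts by
$$u\mapsto\Delta_{x_{j,1}},\qquad u'\mapsto(1-\varepsilon)\Delta_{x_{j,2}}+\varepsilon\Delta_{x_{j+1,1}},\qquad z\mapsto(1-\varepsilon)\Delta_{x_{j,1}}+\varepsilon\Delta_{x_{j+1,1}}\quad(z\ne u,u').$$

The implementation is the same system with one additional transition, the fault
$$x_{1,1}\xrightarrow{F}(1-\varepsilon)\Delta_{x_{1,1}}+\varepsilon\Delta_{x_{1,2}}.$$

Two states *differ at level $j$* if they are distinct and the larger of their levels is $j$. If $j\le k$, a $\mathsf{map}$ action can send two such states to any two prescribed tokens of level $j$.

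Informally, $\mathsf{cash}$ gives a difference an $\varepsilon$-chance to rise by one level. If it does not rise, the difference disappears, unless the two states formed the conflict $(u,u')$. A Verifier can avoid conflicts. Two runs of a program with $M$ register values cannot.

**Lemma 2.** *These models form a resettable pair with $\mathrm{val}\ge\varepsilon^{-(k+1)}$.*

*Proof.* Consider a fair play that never fails, outside the null set of (F1). Let $I$ be its set of recurring positions. By $\mathsf{reset}$ and the fault, $I$ contains a position whose states differ at level $1$.

Suppose $I$ contains a position whose states differ at level $j\le k$. By $\mathsf{map}$ and $\mathsf{toss}_j$, it contains $(u,o_{j,3,b'})$ with $u=o_{j,1,b}$, for some $b,b'$. Take any conflict $(u,u')$. By (F1) applied to $\mathsf{cash}_{u,u'}$, we get $(x_{j,1},x_{j+1,1})\in I$. By induction $(x_{k,1},\bot)\in I$. Fairness forces an unmatched move there, a contradiction. So the game is almost-sure failing under fairness.

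For the value, let $\varphi_j=\varepsilon^{k+1-j}$. Put $\Phi=0$ on equal states, $\Phi=\varphi_j$ on states that differ at level $j$, and $\Phi=1$ after failure.

At $\mathsf{toss}_j$ from $(s,y)$, the Verifier makes the two bits add up to $\chi(q(s),q(y))$. At $\mathsf{cash}$, she makes the two $\varepsilon$-branches coincide whenever both sides have one. Normal actions then keep equal states equal. No position is ever a conflict, in either order, since only $\mathsf{toss}$ produces outcomes.

No normal move increases $\Phi$ in expectation:

- If a $\mathsf{map}$ or $\mathsf{toss}$ of level $j$ yields distinct states, the previous states differed at level at least $j$.
- If $\mathsf{cash}_{u,u'}$ is played on distinct states, at most one of them lies in $\{u,u'\}$. If none does, the successors are equal. If one does, then $\Phi\ge\varphi_j$ before the move. Afterwards its expectation is $\varepsilon\varphi_{j+1}=\varphi_j$ in the case of $u$, and $(1-\varepsilon)\varphi_j$ in the case of $u'$.
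- $\mathsf{reset}$ makes $\Phi$ zero, and unmatched moves exist only where $\Phi=1$.

A fault increases $\Phi$ by at most $\varepsilon\varphi_1=\varepsilon^{k+1}$ in expectation. Hence $\Pr(T\le t)\le\varepsilon^{k+1}\,\mathbb E[T]$ for all $t$, which gives $\mathbb E[T]\ge\varepsilon^{-(k+1)}$. ∎

The next lemma shows that a register only slightly too small to hold the other run's state already leads to the situation of Example 1. We call the first coordinate of an element of $X\times[M]$ its *state*.

**Lemma 3.** *Let $|X|\ge M+3$. For every permutation $\pi$ of $X$, let $e\mapsto e\pi$ be a map on $X\times[M]$ that applies $\pi$ to the state. These maps need not form a group action. Let $c,c'$ have distinct states, and put*
$$\Gamma=\{(c\sigma,c'\sigma):\sigma\text{ is a word of permutations}\}.$$
*Then for any distinct $x_1,\dots,x_4\in X$ there are $e_1,\dots,e_4$ with these states such that $\{e_1,e_2\}\times\{e_3,e_4\}\subseteq\Gamma$.*

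*Proof.* View $\Gamma$ as a bipartite graph between two copies of $X\times[M]$, and discard isolated vertices. Adjacent vertices have distinct states, and every word maps edges to edges.

Let $N(e)$ be the set of states of the neighbours of $e$. Then $N(e\pi)\supseteq\pi(N(e))$. Call $e$ *full* if $|N(e)|=|X|-1$. Images of full vertices under words are full.

Every vertex has a full image. To see this, choose among its images a vertex $e$ with $|N(e)|$ largest, and let $x$ be its state. By maximality, $N(e\pi)=\pi(N(e))$ for all $\pi$. As $\pi$ ranges over the permutations fixing $x$, the vertex $e\pi$ takes at most $M$ values. So $N(e)$ has at most $M$ images under these permutations. A non-empty proper subset of $X\setminus\{x\}$ has at least $|X|-1>M$ images. Hence $e$ is full.

Now take a full right vertex, together with one neighbour for each of the other $|X|-1$ states. Apply words to this whole star, making the leaves full one after another. The result is a star whose centre has some state $y$, and whose leaves are full and carry all states other than $y$.

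Pick $y'\ne y$. Each of the $|X|-2>M$ leaves with state different from $y'$ has a neighbour with state $y'$. At most $M$ right vertices have that state, so two of these leaves share such a neighbour. With the centre, this gives a four-cycle with four distinct states. One more permutation moves these states to $x_1,\dots,x_4$. ∎

**Lemma 4.** *There is a constant $C_M$, depending only on $M$, with the following property. Take any program for this implementation with $M$ register values, and two configurations whose states differ at level $j\le k$. Run both on the same actions and seeds. Then normal actions other than $\mathsf{reset}$ can be chosen adaptively so that the states become $x_{j,1}$ and $x_{j+1,1}$ within $C_M/\varepsilon$ expected rounds. Neither state exceeds level $j$ before then.*

*Proof.* Identify each permutation of $X_j$ with the $\mathsf{map}$ action that extends it by the constant $x_{j,1}$. Each seed determines a *table* that describes how the program updates the configurations in $X_j\times[M]$ under all these actions. The number of possible tables is at most some $Q$ depending only on $M$. Fix a table of probability at least $1/Q$, and let $L=(mM)^2$.

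An *attempt* begins with a $\mathsf{map}$ that sends the two runs to distinct tokens of level $j$. Apply Lemma 3 to the resulting configurations and the fixed table. It gives configurations $e_1,\dots,e_4$ with states $x_{j,1},\dots,x_{j,4}$. Under the table, each pair $(e_q,e_{q'})$ with $q\in\{1,2\}$ and $q'\in\{3,4\}$ is reached by some word. We may take this word of length at most $L$, since there are only $L$ pairs of configurations.

By Example 1, for one of these four pairs $\mathsf{toss}_j$ produces a conflict with probability at least $1/4$. Play the word for that pair, and then $\mathsf{toss}_j$.

With probability at least $Q^{-L}$, all seeds along the word give the fixed table. So a conflict arises with probability at least $Q^{-L}/4$. Whatever the seeds, the states before the toss are $x_{j,q}$ and $x_{j,q'}$, so the two outcomes are distinct.

If the outcomes form a conflict $(u,u')$, play $\mathsf{cash}_{u,u'}$. With probability $\varepsilon$ the states become $x_{j,1}$ and $x_{j+1,1}$. Otherwise they become $x_{j,1}$ and $x_{j,2}$.

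After every unsuccessful attempt the states still differ at level $j$, so the attempt can be repeated. It takes at most $L+3$ rounds, and succeeds with conditional probability at least $\varepsilon Q^{-L}/4$. Take $C_M=4(L+3)Q^L$. ∎

**Theorem 4.** *For all $M,k\ge1$ there is a constant $C$ such that, for every $\varepsilon\in(0,1)$, some resettable pair with $k(M+11)+1$ nominal states satisfies*
$$\mathrm{val}\ge\varepsilon^{-(k+1)}\qquad\text{and}\qquad\mathrm{lock}_M\le C/\varepsilon.$$
*Its implementation is its nominal model plus one fault transition.*

*Proof.* We use the pair of Lemma 2. Fix an $M$-realization. The Refuter plays in phases, each starting at $(x_{1,1},x_{1,1})$. He knows the current configuration $c$ of the program, because he has seen the past seeds. All probabilities below are conditional on the history before the phase.

He first flips a private fair coin.

- On heads, he plays the fault until the state becomes $x_{1,2}$, and calls the resulting configuration $c'$.
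- On tails, he only simulates these faults, and obtains a configuration $c'$ with the same law.

Thus $c'$ is independent of the coin. The real configuration is $c'$ on heads and $c$ on tails. In both cases the reference has seen nothing and no seed has been used.

Next he tracks the runs from both $c$ and $c'$ on the actual seeds, and applies Lemma 4 for $j=1,\dots,k$. This defines a *script* of actions and seeds, which we regard as completed even if the play fails earlier. At its end exactly one of the two runs is at $\bot$, and neither is at $\bot$ before. The script and the two runs are jointly independent of the coin. The behaviour of the reference is a function of the script.

If the reference reaches $\bot$ before the script ends, the next action of the script is unmatched. Otherwise, at the end, it agrees with exactly one of the two runs about being at $\bot$. With probability $1/2$ the real run is the other one, and the Refuter plays the unmatched action $\mathsf{toss}_1$. In the remaining case he plays $\mathsf{reset}$ and starts a new phase.

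Each phase ends in failure with probability at least $1/2$. Its expected length is at most $1/\varepsilon+kC_M/\varepsilon+1$. Hence $\mathbb E[T]\le2(kC_M+2)/\varepsilon$. ∎

Let $\kappa(n,M)$ be the infimum of all $\kappa>0$ for which there is $c>0$ such that $\mathrm{lock}_M\ge c\cdot\mathrm{val}^{1/\kappa}$ for every resettable pair with at most $n$ nominal states.

**Corollary 1.** *For all $n,M\geq1$,*
$$\left\lceil\frac n{M+11}\right\rceil\ \le\ \kappa(n,M)\ \le\ \left\lceil\frac nM\right\rceil.$$

*Proof.* The upper bound is Theorem 3. For the lower bound put $k=\lfloor(n-1)/(M+11)\rfloor$, so that $k+1=\lceil n/(M+11)\rceil$. If $k\ge1$, let $\varepsilon\to0$ in Theorem 4.

If $k=0$, use $\mathrm{lock}_M\le\mathrm{val}$ and the fact that $\mathrm{val}$ is unbounded on resettable pairs with one nominal state. For example, let a fault disable an action other than $\mathsf{reset}$ with small probability. ∎

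**Example 2.** For $n=1200$, the worst case over resettable pairs has the order of the square root of the value for all $600\le M\le1188$. It has the order of the cube root for all $400\le M\le588$. Within each range, a larger register does not improve the exponent.

## 5 Related Work

Masking games were introduced in [5] and made probabilistic in [4], using the fair total-reward games of [6]. The Verifier of [4] sees both states, as in the games for bisimilarity distances [3]. Maximal agreement couplings [10] also assume joint control of both processes. The recent causal distance [18] compares randomized computations by step-by-step couplings, and also considers couplings computed by small circuits. That restriction concerns the computation of the coupling, whereas ours concerns what each side knows.

Running two systems on one seed is the method of common random numbers [11]. The closest quantitative results that we draw on concern a single draw. One seed can couple many distributions so that every pair disagrees at most twice as often as under its optimal coupling [1, 13]. For a metric cost on $n$ points, the loss is at most a factor $O(\log n)$ [7, 13, 15]. Those bounds involve neither hidden faults nor memory. Corollary 1 gives the loss over a whole adversarial execution as a function of the available memory.

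A family of couplings with fixed marginals is a no-signalling correlation, and the Verifier of Example 1 plays the Popescu–Rohrlich box [16]. The classical simulation of non-classical correlations has been studied in terms of both communication [2] and memory [14]. The counting step in Theorem 2 is a one-way communication argument of this kind. In Theorem 3, decoding the shadow from a short label and the implementation's own state follows the idea of coding with side information [17]. The secret coin in Theorem 4 is a standard indistinguishability argument.

## 6 Concluding Remarks

In the worst case, attaining the masking value by a common seed takes essentially a fault-free copy of the nominal state. For resettable models, the register size that guarantees the $k$-th root of the value is $\lceil n/k\rceil$, up to an additive $11$.

The results count every round as a milestone and allow one transition per state and normal action. Theorem 4 uses the Refuter's view of past seeds. Its constant grows very quickly with $M$, so it settles the exponent as the value tends to infinity but says little about moderate values. We leave open whether this constant can be made polynomial at the same number of states, and what $\kappa(n,M)$ is when the two bounds of Corollary 1 differ.
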